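# Sharp finite-sample bounds for the Bayesian ruin formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_k$ be i.i.d. losses, bounded above by 1, with unknown law. From their inverse of Sanov's theorem, Ganesh and O'Connell derived an asymptotic formula for the predictive probability of ruin. Suppose that a gambler observes $n$ losses and takes the least capital for which this formula returns $e^{-L}$, declining to play if there is none. We prove that the true probability of ruin, maximised over $n$ and over the law, has exact order $(L/\log L)^{1/4}e^{-L}$ as $L\to\infty$. Three-point laws attain this order. If one fictitious maximal loss is added to the sample, the probability becomes $O(e^{-L})$. As an application, for a finite set of losses and $L$ proportional to $n$, we show that the formula gives the least safe capital up to a stochastically bounded error, at almost every sufficiently favourable law.

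## 1. Introduction and preliminaries

Let $\mathcal M$ be the set of probability measures on $(-\infty,1]$, and let $H(\cdot|\cdot)$ denote relative entropy. A gambler's losses on successive bets are independent with law $\mu\in\mathcal M$. For $Q>0$, write $R(Q,\mu)$ for the probability that the accumulated loss ever exceeds $Q$. We put $R(\infty,\mu)=0$, an infinite capital requirement being read as a refusal to play. With

$$\delta(\mu)=\sup\Big\{\theta\ge0:\int e^{\theta x}\mu(dx)\le1\Big\},$$

the classical inequalities of Lundberg and Wald are

$$e^{-\delta(\mu)(Q+1)}\le R(Q,\mu)\le e^{-\delta(\mu)Q}.\tag{1}$$

Ganesh and O'Connell (1999) considered a Bayesian gambler who has seen $n$ losses from a finite set $\Omega$. If the prior has full support and the empirical distributions converge to a fully supported $\mu$, their inverse of Sanov's theorem shows that the predictive probability of ruin $P_n$ satisfies

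$$\lim_{n\to\infty}\frac1n\log P_n(qn)=-\inf_{\nu\in\mathcal M_1(\Omega)}\{H(\mu|\nu)+q\delta(\nu)\}.\tag{2}$$

The right-hand side does not involve the prior, and it can be evaluated on any sample. For $x\in(-\infty,1]^N$ with empirical distribution $\mu_x$, set

$$T_x(Q)=\inf_{\nu\in\mathcal M}\{NH(\mu_x|\nu)+Q\delta(\nu)\},\qquad Q_x(L)=\inf\{Q>0:T_x(Q)\ge L\},\tag{3}$$

with $\inf\emptyset=\infty$. Thus $Q_x(L)$ is the capital at which the formula reports ruin probability $e^{-L}$. Moving mass to the point 1 does not increase $\delta$. So if $\Omega$ contains 1 and the data, the infimum can be restricted to $\mathcal M_1(\Omega)$, as in (2).

We determine how far (2) can be strengthened to a guarantee that holds for every sample size and every law in $\mathcal M$. A gambler who relies on (3) is ruined with probability at most a constant times $(L/\log L)^{1/4}e^{-L}$, and we construct laws for which this is the true order. Appending a single loss of size 1 to the data removes the factor $(L/\log L)^{1/4}$.

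The intuition is as follows. Ruin requires a sample that flatters the game, at cost $nH$, followed by a bad run, at cost $Q\delta$. The rule makes every such scenario cost at least $L$, so what matters is how many statistically distinguishable scenarios can be nearly critical at once. In our example there are about $(L/\log L)^{1/4}$ of them, and in all of them the largest loss is badly under-represented in the sample. The fictitious observation discounts precisely such samples.

As an application, take $\Omega$ finite and $L$ proportional to $n$. At almost every sufficiently favourable law the required capital is of order $n$, and no safe rule can undercut (3) by more than a stochastically bounded amount.

Some restriction on the losses is unavoidable, since a huge loss too rare to be observed can make ruin certain (cf. Bahadur and Savage, 1956). We have not optimised our absolute constants. Our results concern the formula (3), and we make no claim about the exact predictive probability under a particular prior.

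Bayesian ruin asymptotics are developed further in Ganesh et al. (1998) and Ganesh and O'Connell (2000). The effect of estimation error on rare failures is studied by Duffield (2000) and Gerrard and Tsanakas (2011). Van Parys et al. (2021) prove that decisions based on relative entropy are optimal on the exponential scale. The closest work is that of Henkes et al. (2026). They formulate the problem of choosing capital from data so as to control the overall probability of ruin, show that the plug-in rule is unsafe, and derive capital rules by balancing the two costs above. They work with the exponential decay rate as $n\to\infty$. On the finite-sample side, Ming et al. (2026) proved inequality (8) below, which had been conjectured by Wang and Zhao (2003) and Gaffke (2005). Combined with (1) and the duality of Honda and Takemura (2010), it gives the ruin bound $(1+L)e^{-L}$, the best we can extract from the literature. The device of a fictitious extreme observation appears, for tests of a mean, in Gaffke (2005).

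## 2. The finite-sample bounds

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. Write $Q_n(L)$ for the capital (3) computed from $(X_1,\dots,X_n)$, and $Q_n^+(L)$ for the capital computed from $(X_1,\dots,X_n,1)$. Define

$$\psi(L)=\sup_{n\ge1,\ \mu\in\mathcal M}E_\mu R(Q_n(L),\mu),\qquad \psi^+(L)=\sup_{n\ge1,\ \mu\in\mathcal M}E_\mu R(Q_n^+(L),\mu).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $L\ge3$,*

$$c\Big(\frac L{\log L}\Big)^{1/4}e^{-L}\le\psi(L)\le C\Big(\frac L{\log L}\Big)^{1/4}e^{-L}\tag{4}$$

*and*

$$\psi^+(L)\le Ce^{-L}.\tag{5}$$

*The lower bound in (4) holds already for laws supported on three points.*

**Proof.** We write $\lesssim$ for inequality up to an absolute constant, and put $\Lambda=L/\log L$. The two upper bounds are treated together. Let $N=n+\alpha$, where $\alpha=0$ for (4), while $\alpha=1$ and $x_N=1$ for (5).

For $p_i>0$ with $\sum p_i\le1$, let $\nu_p$ put mass $p_i$ at $x_i$ and the remaining mass at 1. Then

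$$T_x(Q)=\inf_p\Big\{\sum_{i=1}^N\log\frac1{Np_i}+Q\delta(\nu_p)\Big\}.\tag{6}$$

Indeed, the sum is at least $NH(\mu_x|\nu_p)$ by Jensen's inequality. Conversely, given $\nu$, divide each $\nu(\{x_i\})$ equally among tied observations and move all other mass to 1. Rational $p$ suffice in (6), so $T_x$ and $Q_x=Q_x(L)$ are measurable in $x$. The function $T_x$ is finite, concave and non-decreasing, with $T_x(0+)=0$. Hence $Q_x>0$, and $T_x(Q_x)=L$ whenever $Q_x<\infty$.

Fix $\mu$ and let $\theta=\delta(\mu)$. If $\theta=\infty$, ruin is impossible. Otherwise put

$$Z_i=\frac{1-e^{\theta x_i}}{e^\theta-1}\ge-1,\qquad G_x(t)=\sum_{i=1}^N\log(1+tZ_i),\qquad M_x=\max_{0\le t\le1}G_x(t),$$

with $Z_i=-x_i$ if $\theta=0$. Let $t_x$ be the least maximiser and $w_i=1+t_xZ_i$. We drop the subscript $x$ when only one sample is involved.

The weights $p_i=1/(Nw_i)$ have sum $1-tG'(t)/N\le1$, and under $\nu_p$ the mean of $Z$ is $(1-t)G'(t)/N\le0$. If they are multiplied by $1-\varepsilon$, this mean becomes negative, which forces $\delta(\nu_p)\le\theta$. Letting $\varepsilon\to0$ in (6) gives $T_x(Q)\le M+\theta Q$. Therefore

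$$\Delta:=M+\theta Q_x-L\ge0,\tag{7}$$

where we set $\Delta=\infty$ if $Q_x=\infty$. We shall show that

$$P(M\ge u)\le e^{-u}\qquad(u\in\mathbb R),\tag{8}$$

and that, if $\theta>0$, then for all integers $d\ge1$,

$$E[e^M;\ \Delta\le d]\lesssim d^2\Lambda^{(1-\alpha)/4}.\tag{9}$$

These imply both upper bounds. If $\theta=0$, the probability of ruin is at most $P(Q_x<\infty)\le P(M\ge L)\le e^{-L}$. If $\theta>0$, then by (1) it is at most

$$Ee^{-\theta Q_x}=e^{-L}Ee^{M-\Delta}\le e^{-L}\sum_{d\ge1}e^{1-d}E[e^M;\ \Delta\le d].$$

*A monotone coupling:* If $\theta>0$, then $EZ_i=0$ for $i\le n$. If $\theta=0$, then $EZ_i\le0$, and centring these variables only increases $M$. So we may assume that they are centred. Every centred law is a mixture of centred laws with at most two atoms (Kallenberg, 2002, Lemma 14.4). Conditioning on the mixing variables, with $\theta$ held fixed, it suffices to prove (8) and (9) for independent centred $Z_1,\dots,Z_n$, each of which either vanishes identically or takes one negative and one positive value.

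The sample space is now finite. Write $x\preceq y$ if $x_i\ge y_i$ for all $i$. In passing from $x$ to $y$, every $Z_i$ that changes goes from a negative to a positive value.

Let $\tau$ be a $[0,1]$-valued function that is non-increasing for $\preceq$. We claim that

$$E\prod_{i\le n}(1+\tau Z_i)\le1.\tag{10}$$

Let $P_u$ be the product measure with density $\prod_{i\le n}(1+uZ_i)$. Since $P_u(Z_i>0)$ is non-decreasing in $u$, these measures can be coupled by a $\preceq$-increasing path $x(u)$. The left side of (10) equals $\sum_uP_u(\tau=u)$. This is the expected number of fixed points of the non-increasing map $u\mapsto\tau(x(u))$, so it is at most 1.

Taking $\tau$ to be the least $t$ with $G(t)\ge u$, or 1 if there is none, gives (8). This is a variant of the monotonicity argument of Ming et al. (2026).

*Reduction to chains:* From now on $\theta>0$. Call $x$ *interior* if $0<t_x<1$. Then $G_x'(t_x)=0$, and for $0\le u\le t_x$,

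$$G_x'(u)=(t_x-u)V_x(u),\qquad V_x(u)=\sum_i\frac{Z_i^2}{(1+uZ_i)w_i}.\tag{11}$$

For interior $x\preceq y$ we have $G_x'\le G_y'$, so $t_x\le t_y$. Put

$$\sigma(x,y)=(t_y-t_x)G_y'(t_x)=(t_y-t_x)^2V_y(t_x).$$

Write $x\prec y$ if $x\preceq y$ and $G_y(t_x)<M_y-1$. By concavity, $\prec$ is a strict partial order, and $x\prec y$ implies $\sigma(x,y)>1$. Chains and antichains will refer to $\prec$. Give $x$ the weight $v(x)=(1-t_x)^\alpha$, and a chain the sum of the weights of its members. Then, for any set $A$ of interior points,

$$E[e^M;A]\le4e\times(\text{largest weight of a chain in }A).\tag{12}$$

To prove this, first let $B$ be an antichain, and set $\tau(y)=\min\{t_x:x\in B,\ x\preceq y\}$, or 1 if the set is empty. This function is non-increasing. For $y\in B$ we have $\tau\le t_y$ and $G_y(\tau)\ge M_y-1$. The ratios $\rho_i=(1+\tau Z_i)/w_i$ sum to $N$, so

$$\sum_i(\rho_i-1-\log\rho_i)=M_y-G_y(\tau)\le1.$$

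In particular, if $\alpha=1$, then $(1-\tau)/(1-t_y)=\rho_N<4$. For either value of $\alpha$, (10) now gives $E[e^M/v;B]\le4e$.

Next we use a weighted form of the decomposition of Mirsky (1971). Let $\kappa(x)$ be the largest weight of a chain in $A$ ending at $x$. For each $u$, the set $\{x\in A:\kappa(x)-v(x)<u\le\kappa(x)\}$ is an antichain. Integrating the last bound over $0<u\le\max\kappa$ proves (12).

The length of a chain $x^1\prec\dots\prec x^J$ is controlled by its endpoints:

$$J\le1+\pi\sqrt{\sigma},\qquad\text{where }\sigma=\sigma(x^1,x^J).\tag{13}$$

To see this, suppose $J\ge2$, use the subscript $j$ for $x^j$, and write $t_j=t_1+(t_J-t_1)\sin^2\beta_j$ with $0=\beta_1<\dots<\beta_J=\pi/2$. Each term of $(t_J-u)V_j(u)$ is non-increasing in $u$, and $G_j'(t_1)\le G_J'(t_1)$. Hence

$$V_j(t_{j-1})\le\frac{V_j(t_1)}{\cos^2\beta_{j-1}}\le\frac{\sigma}{(t_J-t_1)^2\sin^2\beta_j\cos^2\beta_{j-1}}.$$

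Also,

$$\sin^2\beta_j-\sin^2\beta_{j-1}=\sin(\beta_j-\beta_{j-1})\sin(\beta_j+\beta_{j-1})\le2(\beta_j-\beta_{j-1})\sin\beta_j\cos\beta_{j-1}.$$

Thus $1<\sigma(x^{j-1},x^j)\le4\sigma\,(\beta_j-\beta_{j-1})^2$. Taking square roots and summing gives (13).

*Two statistics:* For interior $x$, put $s=t/(e^\theta-1)$, $a_i=e^{\theta x_i}$ and $f_i=sa_i/w_i$. Then $w_i=1+s(1-a_i)$ and $1+f_i=(1+s)/w_i$. The equation $G'(t)=0$ says that $\sum1/w_i=N$, or equivalently $\sum f_i=Ns$. Define

$$S=\theta\sum_if_ix_i=\sum_i\frac s{w_i}(a_i\log a_i-a_i+1),\qquad U=\frac1{1+s}\sum_i\frac{(w_i-1)^2}{w_i}=\frac t{1+s}\sum_iZ_i.$$

The last expression shows that $U_x\le U_y$ when $x\preceq y$. Moreover,

$$\frac U2\le S\le\Big(1+\frac1s\Big)U,\qquad M\le(1+s)U,\qquad U\le t^2V(u)\le\frac{(1+s)U}{1-u}\quad(0\le u\le t).\tag{14}$$

The first pair of inequalities follows from $a_i<1+1/s$ and

$$\frac{(a-1)^2}{2\max(1,a)}\le a\log a-a+1\le(a-1)^2.$$

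The bound on $M$ follows from $\log w\le w-1$, and the last pair from $1-u\le1+uZ_i\le1+s$.

Suppose that $Q_x<\infty$, and put $\gamma=\theta Q_x/S$. We improve (7) to

$$\Delta\ge\frac{U(\gamma-1)^2}{2\max(1,\gamma)}.\tag{15}$$

Consider the probability vectors $p_i=(1+\gamma f_i)/(N(1+\gamma s))$ and $\tilde p_i=f_i/(Ns)$. If $\sum p_ie^{\theta'x_i}\le1$, Jensen's inequality gives $\theta'\sum\tilde p_ix_i\le\sum\tilde p_i\log(\tilde p_i/p_i)$. Since $\gamma\sum f_ix_i=Q_x$, it follows that $Q_x\delta(\nu_p)\le\gamma\sum f_i\log(\tilde p_i/p_i)$. Substituting in (6), we obtain

$$L\le F(\gamma),\qquad\text{where } F(u)=Nh(us)-\sum_ih(uf_i),\quad h(f)=(1+f)\log(1+f)-f\log f.$$

Using $\sum f_i=Ns$, we find $F(1)=M+S$, $F'(1)=S$ and

$$-F''(u)=\sum_i\frac{(f_i-s)^2}{(1+uf_i)(1+us)^2}\ge\frac U{\max(1,u)^3}.$$

Taylor's formula with integral remainder gives $F(\gamma)\le M+\gamma S-U(\gamma-1)^2/(2\max(1,\gamma))$, which is (15).

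*Comparison of two samples:* Let $x\preceq y$ be interior. Put $\omega=1-t_x/t_y$ and $\ell(t)=-(1-t)\log(1-t)\ge t(1-t)$. We claim that

$$M_y-M_x\ge\tfrac12\omega^2U_y+\ell(t_x)G_y'(t_x),\tag{16}$$

$$S_x/S_y\le(t_x/t_y)^{1/(3+3s_y)}.\tag{17}$$

For (16), write $t=t_x$. By (11) and (14), $M_y-G_y(t)\ge\omega^2U_y/2$. The $i$th term of $G(t)-\ell(t)G'(t)$ is

$$\log w-\frac{\ell(t)}t\Big(1-\frac1w\Big),\qquad w=1+tZ_i.$$

This is convex in $\log w$ and vanishes at $w=1-t$ and at $w=1$. It is therefore non-positive when $Z_i<0$ and non-negative when $Z_i>0$. Hence $G_y(t)-\ell(t)G_y'(t)\ge G_x(t)-\ell(t)G'_x(t)=M_x$, and (16) follows.

For (17), move along the line segment from $x$ to $y$ in $(-\infty,1]^N$. The maximiser $t$ is non-decreasing along it, stays in $(0,1)$, and is smooth by the implicit function theorem. Put $z=\log(1+1/s)$, $z_i=z-\theta x_i$ and $\chi(z)=z/(e^z-1)$. Then $f_i=1/(e^{z_i}-1)$ and $S=\sum_i[\chi(z)-\chi(z_i)]$. As a function of $f=1/(e^z-1)$,

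$$\chi'(z)+\tfrac13\chi(z)=f-\big(f+\tfrac23\big)f\log(1+1/f).$$

Its second derivative in $f$ is $\sum_{k\ge3}(\frac23-\frac2k)(1+f)^{-k}\ge0$. Since the $f_i$ have mean $s$, Jensen's inequality gives $\sum_i[\chi'(z_i)-\chi'(z)]\ge S/3$. Along the segment $\dot z\le0$ and $\dot x_i\le0$, and $\chi'<0$. Therefore

$$\dot S=-\dot z\sum_i[\chi'(z_i)-\chi'(z)]+\theta\sum_i\chi'(z_i)\dot x_i\ge-\dot zS/3.$$

Since $dz/d\log t=-1/(1+s)$, integration gives (17).

*Nearly critical samples:* Fix $d$, and let $K$ be a sufficiently large absolute constant. Points with $t\in\{0,1\}$ contribute at most 2 to the left side of (9).

Next consider interior points with $\Delta\le d$ and $U<Kd^2$. If $s\le1$, then $0\le M\le2Kd^2$ by (14). If $s>1$, then (14) and (15) give $\theta Q_x\le2\gamma U\le4U+16d$, so $|M-L|\lesssim d^2$. By (8), $E[e^M;u\le M\le u+1]\le e$ for every $u$. These points therefore contribute $\lesssim d^2$.

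There remain the interior points with $\Delta\le d$ and $U\ge Kd^2$. Divide them into $A_0$, where $s\le1$, and $A_1$, where $s>1$. For such points $\xi=\sqrt{d/U}$ is at most $K^{-1/2}$, and (15) gives $|\gamma-1|\le2\xi$. Since $d\le2\xi^2S$,

$$|M+S-L|=|\Delta-(\gamma-1)S|\le3\xi S.$$

In particular $S\le2L$ and $U\le4L$.

Let $x\preceq y$ lie in the same one of $A_0,A_1$. Since $\xi_y\le\xi_x$ and $S_x\le S_y$, we have

$$(M_y-M_x)+(S_y-S_x)\le6\xi_xS_y,\tag{18}$$

and both brackets are non-negative. Thus $S_x\ge(1-6\xi_x)S_y\ge S_y/2$. In $A_0$ we combine this with (17). In $A_1$ we have $S_y\le4U_x$, and we use (18) and (16). The results are

$$\omega\le36\xi_x\ \text{ in }A_0;\qquad M_y-M_x\le24\sqrt{dU_x}\ \text{ and }\ \omega^2\le48\xi_x\ \text{ in }A_1.\tag{19}$$

Since $\xi_x\le U_x^{-1/4}$ and $K$ is large, in both cases $\omega\le U_x^{-1/10}\le\frac12$. Finally, in $A_0$, (14) and the inequality $\omega\le1-t_x$ give

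$$\sigma(x,y)\le\frac{2\omega^2U_y}{1-t_x}\le2\omega U_y.\tag{20}$$

By (12), it remains to bound the weights of chains in $A_0$ and in $A_1$.

*Upper bound in (4):* Here the weight of a chain is its length. For $x\preceq y$ as above, we have $t_y-t_x\le\min(2\omega t_x,1-t_x)$. If $1-t_x\le U_x^{-1/20}$, then $\ell(t_x)\ge(1-t_x)(\log U_x)/20$. Otherwise $\ell(t_x)\ge t_xU_x^{-1/20}$. Either way $t_y-t_x\lesssim\ell(t_x)/\log U_x$, so (16) yields

$$\sigma(x,y)\lesssim(M_y-M_x)/\log U_x.\tag{21}$$

In $A_1$, (19), (21) and $U_x\le4L$ give $\sigma\lesssim\sqrt{d\Lambda}$. By (13), chains there have length $\lesssim(d\Lambda)^{1/4}$.

Split a chain in $A_0$ according to the size of $U$. On the part where $U\ge\Lambda$, (18) and (21) give

$$\sigma\lesssim\frac{\sqrt d\,L}{\sqrt\Lambda\log\Lambda}\lesssim\sqrt{d\Lambda}.$$

On a non-empty part where $2^{-i-1}\Lambda\le U<2^{-i}\Lambda$, with $i\ge0$, (19) and (20) give $\sigma\lesssim(d2^{-i}\Lambda)^{1/2}$. Since $2^{-i}\Lambda\ge1$, that part has length $\lesssim(d2^{-i}\Lambda)^{1/4}$. Summing over $i$, the total length is $\lesssim(d\Lambda)^{1/4}$. This proves (9) for $\alpha=0$.

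*Upper bound in (5):* Now a chain has weight $\sum_j(1-t_j)$. If $x\prec y$ in $A_1$, then $G_y'(t_x)^2/V_y(t_x)=\sigma(x,y)>1$. By (14), $t_yG_y'(t_x)>\sqrt{U_y}$. As $t_x\ge t_y/2$, (16) gives

$$M_y-M_x\ge\tfrac12(1-t_y)\sqrt{U_y}.$$

Summing along the chain and applying (19) to its endpoints, the weight is at most $1+48\sqrt d$.

If $x\prec y$ in $A_0$, then (20) gives $\sqrt{1-t_y}\le\sqrt{2U_y}\,\log(t_y/t_x)$. Summing and using (19), every chain in $A_0$ with $U_J\le4U_1$ satisfies

$$\sum_j\sqrt{1-t_j}\lesssim\sqrt d.\tag{22}$$

We need to control the growth of $U$. Let $x\preceq y$ in $A_0$, and write $\Sigma=\sum_iZ_i$. The map $Z\mapsto Z/(1+t_xZ)$ has derivative at least $1/4$ on the range of $Z$. Hence, by (11) and (14),

$$\Sigma_y-\Sigma_x\le4G_y'(t_x)\le\frac{4\omega\Sigma_y}{1-t_x}.$$

If $1-t_x\ge288\xi_x$, it follows that $\Sigma_y\le2\Sigma_x$, and so $U_y\le4U_x$.

Now take any chain in $A_0$. From its first member with $1-t\ge288\xi$ onwards, (22) bounds the weight by a constant times $\sqrt d$. Among the earlier members, those with $2^id\le U<2^{i+1}d$ have $\sqrt{1-t}\lesssim2^{-i/4}$, so by (22) their total weight is $\lesssim2^{-i/4}\sqrt d$. Summing over $i\ge0$, the chain has weight $\lesssim\sqrt d$. This proves (9) for $\alpha=1$.

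*Lower bound:* The probability of ruin is non-increasing in $L$, so we may assume that $L$ is large. Put

$$m=\lceil10\log_2L\rceil,\qquad\theta_0=m\log2,\qquad\eta=\frac1{2m},\qquad b=3-\frac1m,\qquad\lambda=\Big\lfloor\frac L{1+b\theta_0}\Big\rfloor.$$

Then $\lambda$ is of order $\Lambda$. Let $\mu$ be the law on $\{-1,1/m,1\}$ with

$$\mu(1)=\eta2^{-m},\qquad\mu(1/m)=(1-\eta)/2.$$

Take $n=\lambda/\mu(1)$, which is an integer and is at least $L^{10}$.

We first show that, for all $Q>0$,

$$R(Q,\mu)\ge\tfrac14e^{-\theta_0Q}.\tag{23}$$

Let $l=\lfloor mQ\rfloor+1$. The probability of reaching $l/m$ exactly by positive steps alone is $2^{-l}$ times the probability that $l$ is visited by a renewal process with steps $1$ and $m$, of probabilities $1-\eta$ and $\eta$. That process can miss $l$ only by a long step from one of the preceding $m-1$ sites, which has probability at most $(m-1)\eta<1/2$. This proves (23).

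For $1\le k\le\sqrt\lambda$, let $E_k$ be the event that exactly $k$ observations equal 1, and that the number equal to $1/m$ is within $\sqrt n$ of $n\mu(1/m)$. Since $\lambda^2/n\to0$, the first condition has probability at least $e^{-\lambda}\lambda^k/(2\,k!)$. Given the first, the second has probability at least $1/2$, by Chebyshev's inequality. By Stirling's formula,

$$P(E_k)\gtrsim k^{-1/2}e^{-D_k},\qquad D_k=\lambda-k-k\log(\lambda/k)\in[0,\lambda].\tag{24}$$

Put $t=1-k/\lambda\ge1/2$ and $Q=(L-D_k+c_0)/\theta_0$. We have $L=\lambda+b\theta_0\lambda+O(\theta_0)$ and $D_k=\lambda+O(\theta_0\sqrt\lambda)$. So, once $\theta_0\ge c_0$,

$$|Q-tb\lambda|\le c_1\sqrt\lambda,$$

where $c_1$ is absolute and does not depend on $c_0$. Choose $c_0=1+3c_1^2$. We claim that $T_x(Q)\ge L$ on $E_k$.

By (6), it is enough to consider $\nu$ on $\{-1,1/m,1\}$, and we may assume that $nH(\mu_x|\nu)\le L$. Write $\delta(\nu)=\theta_0+u$. If $u>1$, then $Q\delta(\nu)\ge L$, because $Q\ge\lambda\ge D_k$. Otherwise put $\bar u=\max(u,-\log L)$, so that

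$$\int e^{(\theta_0+\bar u)x}\nu(dx)\ge1.$$

The point $-1$ contributes at most $L^{-9}$ to this integral, and Pinsker's inequality gives $\nu(1/m)=\mu(1/m)+O(L^{-4})$. Solving for $\nu(1)$, and noting that $n2^{-m}e^{-\bar u}\lesssim L^2$, we obtain

$$n\nu(1)\ge\lambda g(\bar u)-1,\qquad g(u)=e^{-u}\big(2m-(2m-1)e^{u/m}\big).$$

The variational inequality for relative entropy, applied to $\log(1-t)$ times the indicator of $\{1\}$, gives

$$nH(\mu_x|\nu)\ge k\log(1-t)+tn\nu(1)\ge D_k-1+t\lambda\big(g(\bar u)-1\big).$$

Since $g(-\log L)\ge L$, the case $\bar u=-\log L$ would contradict $nH(\mu_x|\nu)\le L$. Hence $\bar u=u$. Now $g(0)=1$, $g'(0)=-b$ and $g''\ge1/e$ on $(-\infty,1]$, so $g(u)\ge1-bu+u^2/6$. Therefore

$$nH(\mu_x|\nu)+Q\delta(\nu)\ge L+c_0-1+(Q-tb\lambda)u+\lambda u^2/12\ge L,$$

which proves the claim.

Thus $Q_n(L)\le Q$ on $E_k$. The events $E_k$ are disjoint, so (23) and (24) give

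$$E_\mu R(Q_n(L),\mu)\gtrsim e^{-L}\sum_{1\le k\le\sqrt\lambda}k^{-1/2}\gtrsim\Lambda^{1/4}e^{-L}.$$

The lower bound follows, and the theorem is proved. ∎

## 3. Application to the choice of initial capital

Return to a finite set $\Omega$ with largest element 1, and fix $r>0$. Call a sequence of rules $Q_n':\Omega^n\to(0,\infty]$ *safe* if

$$E_\nu R(Q_n',\nu)\le e^{-rn}\qquad\text{for all }n\text{ and all }\nu\in\mathcal M_1(\Omega).$$

By (5), the rules

$$\widehat Q_n=Q_n^+(rn+C_0),\qquad C_0=\max(3,\log C),$$

are safe. They do not use $\Omega$, and they meet the same guarantee for every law in $\mathcal M$.

Let $\mathcal D$ be the open set of fully supported laws $\mu$ on $\Omega$ such that $H(\mu|\nu)>r$ for every $\nu\in\mathcal M_1(\Omega)$ with non-negative mean. This is what we mean by a sufficiently favourable law.

**Theorem 2.** *For every $\mu\in\mathcal D$, almost surely, $Q_n(rn)/n$ has a finite positive limit and $\widehat Q_n=Q_n(rn)+O(1)$. For Lebesgue-almost every $\mu\in\mathcal D$, every safe sequence of rules satisfies*

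$$\lim_{u\to\infty}\limsup_{n\to\infty}P_\mu\big(Q_n'<Q_n(rn)-u\big)=0.$$

**Proof.** Fix $\mu_0\in\mathcal D$. For small $\varepsilon>0$, the compact set $\mathcal K=\{\nu\in\mathcal M_1(\Omega):H(\mu_0|\nu)\le r+\varepsilon\}$ consists of fully supported laws with negative mean. On it, $\delta$ is continuous, positive and finite. For $(\mu,r')$ near $(\mu_0,r)$, every $\nu$ with $H(\mu|\nu)\le r'$ lies in $\mathcal K$. Hence, when $(\mu_x,r')$ is near $(\mu_0,r)$,

$$Q_x(Nr')=Nq(\mu_x,r'),\qquad q(\mu,r')=\max_{\nu\in\mathcal K}\frac{r'-H(\mu|\nu)}{\delta(\nu)}>0.$$

The functions being maximised have first and second derivatives in $(\mu,r')$ that are bounded near $(\mu_0,r)$, uniformly in $\nu$. So $q$ is locally Lipschitz. Passing from $Q_n(rn)$ to $\widehat Q_n$ changes $N$ by 1 and the arguments of $q$ by $O(1/n)$. The first assertion now follows from the strong law of large numbers.

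The same derivative bounds show that $q(\cdot,r)$ locally becomes convex on adding a quadratic function. By Alexandrov's theorem (Evans and Gariepy, 1992, Section 6.4), a convex function has a second-order Taylor expansion at almost every point. Let $\mu$ be a point at which $q(\cdot,r)$ has such an expansion, and let $\nu$ attain the maximum there. The function $\mu'\mapsto(r-H(\mu'|\nu))/\delta(\nu)$ touches $q(\cdot,r)$ from below at $\mu$, so the two have the same gradient. Consequently,

$$q(\mu',r)=\frac1{\delta(\nu)}\Big(r-\sum_{a\in\Omega}\mu'(a)\log\frac{\mu(a)}{\nu(a)}\Big)+O(|\mu'-\mu|^2).$$

Under $P_\mu$, the empirical distribution is within $O_P(n^{-1/2})$ of $\mu$. With $W_n=\sum_{i\le n}\log(\mu(X_i)/\nu(X_i))$, it follows that

$$Q_n(rn)=\frac{rn-W_n}{\delta(\nu)}+O_P(1).\tag{25}$$

On the other hand, safety at $\nu$, the lower bound in (1) and a change of measure give

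$$E_\mu\exp\{rn-W_n-\delta(\nu)(Q_n'+1)\}\le1.$$

By Markov's inequality,

$$P_\mu\Big(Q_n'+1\le\frac{rn-W_n}{\delta(\nu)}-u\Big)\le e^{-\delta(\nu)u}.$$

Together with (25), this proves the second assertion. ∎

The limit (2) identifies the capital only up to $o(n)$. Theorem 2 shows that, at almost every law in $\mathcal D$, the same expression evaluated on the sample is accurate up to a bounded term. A bounded addition makes it safe, and no safe rule, Bayesian or otherwise, saves more than a stochastically bounded amount.
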